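\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{specification}{Specification}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Asymptotic Normality\\ for Orthogonal Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the orthogonal random forest of \citet{OSW} is asymptotically normal, and obtain its error rates on the way. We use no earlier theorem about forests. One application of Morrey's inequality replaces the empirical process arguments, and a volume estimate replaces the analysis of potential nearest neighbors. The proof identifies the variance and covers any number $B\ge n/s$ of trees, where $n$ is the sample size and $s$ the subsample size. In two or more dimensions the published statement needs corrections: its rate conditions omit logarithmic factors, and its bias exponent can fail on a null set of target points. We prove the corrected statement and give a counterexample for each correction.
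\end{abstract}

\section{Introduction}

A conditional moment model defines a parameter $\theta_0(x)$, at a feature value $x$, as the root of
\begin{equation}\label{eq:model}
\E[\psi(Z;\theta,h_0(x,W))\mid X=x]=0 .
\end{equation}
The score $\psi$ is known and the nuisance function $h_0$ is not. Heterogeneous treatment effects with many controls are the leading example. \citet{OSW}, henceforth OSW, solve a forest-weighted version of \eqref{eq:model}, combining the generalized random forests of \citet{ATW} with the orthogonal scores of \citet{DML}. Their main result (Theorem~4.4) is that the estimate is asymptotically normal, at the scale $\sqrt{s/n}$ up to logarithms, although the nuisance is learned only at about the square root of that rate.

The known proof has two layers. The outer layer linearizes the estimating equation. It consists of a covering bound for $U$-processes, a consistency theorem, a rate theorem, and a second, localized use of the covering bound. The inner layer is the central limit theorem for regression forests of \citet{WA}, which OSW cite. That theorem rests on a lower bound for the H\'ajek projection of a tree, called incrementality, which is derived from the potential nearest neighbors of \citet{LJ}. Later work has sharpened the theory of $U$-statistics of growing order \citep{PCM,RS} and has treated general subsampled kernels under bracketing conditions \citep{KLS}. Recent extensions of OSW still reduce to the theorem of Wager and Athey \citep{Qiu}.

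We prove both layers directly. The argument is shorter for three reasons.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item \emph{One random variable controls the estimating equation.} We center each score at its mean given its own feature. The centered equation and its gradient are then $O(\sqrt{s/n})$ at each fixed $\theta$. Morrey's inequality transfers this bound to a H\"older norm, which gives the rate and the linearization together. There is no covering of the parameter space and no separate proof of consistency.
\item \emph{The projection is explicit.} With this centering, honesty makes the H\'ajek projection exactly a kernel average $n^{-1}\sum_iK(X_i)e_i$.
\item \emph{The variance bound is a volume estimate.} A leaf is a box of volume $O(\log s/s)$ containing $x$. All such boxes lie in one hyperbolic cross of volume $O(\log^d s/s)$. Cauchy--Schwarz then bounds $\E K^2$ from below.
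\end{enumerate}
The outside results used in the proof are the inequalities of Hoeffding and Bernstein for independent sums, the Hoeffding decomposition, and Morrey's inequality.

The individual ideas have precedents. The closest to iii) is Lemma~1 of \citet{KLS}, which bounds incrementality through the measure of a \emph{ball} that carries the weights. A ball is too large for elongated leaves, so we use the cross, whose geometry also underlies \citet{LJ}. Sobolev-type inequalities are a classical tool in parametric estimation \citep{IH,Yoshida}. OSW use the conditional centering when they invoke Wager and Athey. The projection method, and the counting of splits that controls the bias, follow \citet{WA}; uniform counts over boxes appear in \citet{WW}. The form of the variance for finitely many trees is that of \citet{PCM}.

The theorem of OSW is false if read literally when $d\ge2$. It measures the remainder terms against $\sqrt{s/n}$, while its proof needs them to be small against the standard deviation, which can be logarithmically smaller. It also uses, for every bounded density, a bias exponent established for uniform features. We correct the first point and prove that exponent for almost every $x$, including every continuity point of the density. Section~\ref{sec:results} compares the two statements precisely.

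\section{Local Moment Estimation}

Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of $Z$, which contains a feature $X\in[0,1]^d$ and a vector $W$. The law $\mu$ of $X$ is fixed and has a density bounded away from zero and infinity. The dimension of $W$ may grow with $n$. The score $\psi(z;\theta,\xi)\in\RR^p$ depends on a parameter $\theta\in\RR^p$ and a nuisance value $\xi$. Put
\[
m(u;\theta,h)=\E[\psi(Z;\theta,h(X,W))\mid X=u].
\]
We fix the target $x$ and write $\theta_0\in\Theta$ for the root of $m(x;\cdot,h_0)$.

The first stage computes $\hat h$ from an independent sample. Its local error is
\[
\cE=\E\big[\|\hat h(x,W)-h_0(x,W)\|^2\mid X=x,\hat h\big]^{1/2}.
\]
The second stage computes forest weights $a_i$ from $Z_1,\dots,Z_n$ and returns a solution $\hat\theta\in\Theta$ of
\begin{equation}\label{eq:est}
\sum_{i=1}^n a_i\,\psi(Z_i;\hat\theta,\hat h(X_i,W_i))=0 .
\end{equation}
As in OSW, such a solution is taken to exist. The letters $c,C$ denote positive constants that depend only on $d$, $p$ and the constants in the assumptions. All bounds are for sufficiently large $n$.

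\section{Forest Weights}\label{sec:forest}

A tree is grown by axis-aligned splits from $s$ observations and an independent seed $\omega$. The seed orders the observations uniformly at random and divides them into $S^1$ and $S^2$, where $t=|S^2|$ is deterministic and $t\ge cs$. For a box $R\subseteq[0,1]^d$, let $|R|$ be its volume and $N(R)$ the number of features from $S^2$ that it contains. The trees obey the specification of OSW.

\begin{specification}[Tree Regularity]\label{spec}
There are constants $\rho\in(0,0.2]$, $\pi\in(0,1]$ and $r\ge1$ such that:
\begin{itemize}[itemsep=0pt]
\item \textbf{Honesty.} The splits are determined by $\omega$, the observations in $S^1$, and the features in $S^2$.
\item \textbf{Balance.} Each child $R'$ of a node $R$ has $N(R')\ge\rho N(R)$.
\item \textbf{Leaf size.} Each leaf $R$ has $r\le N(R)\le 2r-1$.
\item \textbf{Random splits.} Given the directions of the earlier splits on the path to $x$, the next split uses each coordinate with probability at least $\pi/d$.
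\end{itemize}
\end{specification}

Let $L$ be the leaf containing $x$. The tree gives observation $i$ the weight $w_i=\one\{i\in S^2,\,X_i\in L\}/N(L)$. The forest weight $a_i$ is the average of $w_i$ over $B$ trees with independent seeds and independent, uniformly drawn subsamples of size $s$. Throughout,
\[
s\to\infty,\qquad \tau:=\sqrt{s/n}\to0,\qquad B\ge n/s .
\]
For a tree grown on $Z_1,\dots,Z_s$, define the \emph{kernel} and the \emph{mean diameter}
\[
K(u)=s\,\E[w_1\mid X_1=u],\qquad \kappa_s=\E\diam(L).
\]

\begin{lemma}[Kernel Second Moment]\label{lem:kernel}
Let $\lambda_s=1$ if $d=1$ and $\lambda_s=\log^d s$ otherwise. Then $cs/\lambda_s\le\E K(X)^2\le s$.
\end{lemma}

Call $x$ \emph{regular} if $d=1$, or if $\mu(R)/|R|$ converges as the diameter of the box $R\ni x$ tends to zero. Every continuity point of the density is regular. For an arbitrary bounded density, almost every point is regular; this is the strong differentiation theorem of \citet{JMZ}.

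\begin{lemma}[Kernel Shrinkage]\label{lem:shrink}
Let $\alpha=\log(1/\rho)\big/\big(\pi\log(1/(1-\rho))\big)$. If $x$ is regular, then $\kappa_s=O(s^{-0.8/(\alpha d)})$.
\end{lemma}

\section{Error Rates and Asymptotic Normality}\label{sec:results}

We work under Assumption~4.1 of OSW, in the following form.

\begin{assumption}\label{ass}
The set $\Theta$ lies in a fixed closed ball $Q$, and:
\begin{enumerate}[itemsep=0pt]
\item \textbf{Orthogonality.} $\E[\nabla_\xi\psi(Z;\theta_0,h_0(x,W))\,(\hat h-h_0)(x,W)\mid X=x,\hat h]=0$.
\item \textbf{Identifiability.} On $\Theta$, the norm $\|m(x;\theta,h_0)\|$ is bounded away from zero outside each neighborhood of $\theta_0$.\footnote{OSW use uniqueness of the root in this form in their consistency proof. For a fixed model and closed $\Theta$ the two are equivalent.}
\item \textbf{Smooth signal.} $u\mapsto m(u;\theta,\hat h)$ is $C$-Lipschitz for each $\theta\in\Theta$.
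\item \textbf{Curvature.} $M=\nabla_\theta m(x;\theta_0,h_0)$ satisfies $\|M^{-1}\|\le C$.
\item \textbf{Smooth scores.} For $\theta\in Q$, the score is continuously differentiable and $C$-Lipschitz in $(\theta,\xi)$. Each coordinate of $\E[\psi(Z;\theta,\xi)\mid X=x,W]$ has a Hessian in $(\theta,\xi)$ of norm at most $C$.
\item \textbf{Boundedness.} $\|\psi(Z;\theta,\hat h(X,W))\|\le C$ for $\theta\in\Theta$, and hence for $\theta\in Q$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Error Bounds]\label{thm:rate}
For every $q\ge1$,
\[
\|\hat\theta-\theta_0\|_{L^q}\le C\big(\kappa_s+\sqrt q\,\tau+\|\cE\|_{L^{2q}}^2\big).
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$, $\|\hat\theta-\theta_0\|\le C(\kappa_s+\tau\sqrt{\log(e/\delta)}+\cE^2)$.
\end{theorem}

At regular points this gives the rates in Theorems~4.2 and~4.3 of OSW, without their factor $\log(n/s)$.

For normality we take, as they do, a locally parametric nuisance. That is, $h_0(u,w)=g(w;\nu_0(u))$ and $\hat h(u,w)=g(w;\hat\nu)$, where $g$ is $C$-Lipschitz in $\nu$ for some norm $\|\cdot\|_*$. Fix $\beta\in\RR^p$ with $\|\beta\|\le1$, and put
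\[
V=\psi(Z;\theta_0,g(W;\nu_0(x))),\qquad v(u)=\Var(\beta^\top M^{-1}V\mid X=u),
\]
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac1n\,\E[K(X)^2v(X)]+\frac1B\,\E\sum_{i=1}^s w_i^2\,v(X_i).
\end{equation}

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Suppose that the nuisance is locally parametric, that $\|\hat\nu-\nu_0(x)\|_*=O_P(\chi_n)$ with $\chi_n\to0$, and that $v\ge c$. Then
\begin{equation}\label{eq:order}
c\,(\tau^2/\lambda_s+1/B)\le\sigma_n^2\le C\tau^2 .
\end{equation}
If moreover
\begin{equation}\label{eq:cond}
\kappa_s+\tau^{3/2}+\chi_n^2=o(\sigma_n),
\end{equation}
then $\sigma_n^{-1}\langle\beta,\hat\theta-\theta_0\rangle\to_d\cN(0,1)$.
\end{theorem}

\paragraph{Comparison with the published statement.}
OSW bound the nuisance error by $\chi_n$ in $L^4$, and take $v$ positive and Lipschitz on the cube. These conditions imply ours. Their rate conditions are
\begin{equation}\label{eq:printed}
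s^{-1/(2\alpha d)}=o\big((s/n)^{1/2-\epsilon}\big)\ \text{ for all }\epsilon>0,\qquad s=o(n),\qquad \chi_n=o\big((s/n)^{1/4}\big).
\end{equation}
They conclude normality at a scale equal to $\tau$ up to powers of $\log(n/s)$.

At a regular point, the first condition with $\epsilon=1/32$ and Lemma~\ref{lem:shrink} give $\kappa_s=O\big((\tau^{15/16})^{8/5}\big)=O(\tau^{3/2})$. The other two conditions say exactly that $\tau^{3/2}+\chi_n^2=o(\tau)$. So \eqref{eq:cond} only replaces $o(\tau)$ by $o(\sigma_n)$, and this is the form that their proof uses. The next statement now follows from \eqref{eq:order}, since $\log s=O(\log(n/s))$ when $s\le n^{1-c}$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $x$ be regular and assume \eqref{eq:printed} in place of \eqref{eq:cond}. Then $\sigma_n^{-1}\langle\beta,\hat\theta-\theta_0\rangle\to_d\cN(0,1)$ and $c\tau\log^{-d/2}(n/s)\le\sigma_n\le C\tau$ in each of these cases:
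\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $d=1$ or $B=O(n/s)$;
\item $d$ and $B$ are arbitrary, $s\le n^{1-c}$, and $\chi_n^2=o(\sigma_n)$. The last condition holds if $\chi_n^4=o\big(s/(n\log^d s)\big)$.
\end{enumerate}
\end{corollary}

The theorem of \citet{WA} that OSW invoke already requires $s\le n^{1-c}$. For $\tau^{3/2}=o(\sigma_n)$ we need only $s\log^{2d}s=o(n)$. None of the three restrictions, on $\chi_n$, on $s$ and on $x$, can simply be deleted.

\begin{proposition}[Counterexamples]\label{prop:counter}
For $d=2$ and $B=n$ there are three models that satisfy all hypotheses of Theorem~4.4 of OSW and violate its conclusion:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $X$ is uniform, $s\asymp n^{0.99}$, and $\Pr(\hat\theta>\theta_0)\to1$;
\item $X$ is uniform, $\chi_n=0$, and $\hat\theta-\theta_0=O_P(\tau^2)$ along a subsequence;
\item $\chi_n=0$, $s\asymp n^{0.99}$, the point $x$ is not regular, and $\Pr(\hat\theta>\theta_0)\to1$.
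\end{enumerate}
\end{proposition}

Appendices~\ref{app:avg}--\ref{app:geom} contain the whole proof of the theorems. Appendix~\ref{app:counter} proves Proposition~\ref{prop:counter}, which is not used elsewhere.

\appendix

\section{Uniform Convergence of Forest Averages}\label{app:avg}

\begin{lemma}[Averaging]\label{lem:avg}
Let $T\in[-1,1]$ be a function of a subsample and a seed. Let $\bar T$ be its average over the $B$ trees, and let $U=\E[\bar T\mid Z_{1:n}]$. For $q\ge1$, both $\bar T$ and $U$ are within $C\sqrt q\,\tau$ of $\E T$ in $L^q$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a mean of $j$ i.i.d.\ variables in $[-1,1]$ is within $C\sqrt{q/j}$ of its expectation in $L^q$. Applied given the data, with $j=B$, this bounds $\bar T-U$. For $U-\E T$ we use the blocking device of \citet{Hoeffding}. Permute the data at random and evaluate $T$, with fresh seeds, on $j=\lfloor n/s\rfloor$ disjoint blocks. These values are i.i.d., and their mean has conditional expectation $U$ given the data. Jensen's inequality finishes the proof.
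\end{proof}

For a bounded function $\phi$, define the centered forest average
\[
\FF\phi=\sum_{i=1}^n a_i\big(\phi(Z_i)-\E[\phi(Z)\mid X=X_i]\big).
\]
By honesty, $w_i$ depends on $Z_i$ only through $X_i$. Each tree therefore contributes a term of mean zero, and Lemma~\ref{lem:avg}, applied to each coordinate, gives
\begin{equation}\label{eq:F}
\|\FF\phi\|_{L^q}\le C\sqrt q\,\tau\,\sup\|\phi\| .
\end{equation}
Since $\hat h$ is independent of the second stage, \eqref{eq:F} holds conditionally on $\hat h$ when $\phi$ depends on it.

\begin{lemma}[H\"older Bound]\label{lem:holder}
Let $D(\theta)=\FF\psi(\cdot\,;\theta,\hat h)$. There is a random variable $\Lambda$ with $\|\Lambda\|_{L^q}\le C\sqrt q\,\tau$ for all $q\ge1$ such that, for all $\theta,\theta'\in Q$,
\begin{equation}\label{eq:holder}
\|D(\theta)\|\le\Lambda,\qquad \|D(\theta)-D(\theta')\|\le\Lambda\,\|\theta-\theta'\|^{1/2}.
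\end{equation}
\end{lemma}

\begin{proof}
Morrey's inequality with exponent $2p$ \citep[\S5.6.2]{Evans} states that every continuously differentiable function $D$ on the ball $Q\subset\RR^p$ satisfies \eqref{eq:holder} with
\[
\Lambda=C\Big(\frac1{|Q|}\int_Q\big(\|D(\theta)\|+\|\nabla D(\theta)\|\big)^{2p}\,d\theta\Big)^{1/(2p)}.
\]
Here $\nabla D=\FF\nabla_\theta\psi$ by dominated convergence, and both $\psi$ and $\nabla_\theta\psi$ are bounded. For $q\ge2p$, Jensen's inequality, Fubini's theorem and \eqref{eq:F} give
\[
\E\Lambda^q\le C^q\sup_{\theta\in Q}\E\big(\|D(\theta)\|+\|\nabla D(\theta)\|\big)^q\le(C\sqrt q\,\tau)^q .
\]
Smaller $q$ follow by monotonicity of the $L^q$ norms.
\end{proof}

\section{Estimation Error and Limit Distribution}

\paragraph{Outline.}
Two more lemmas are needed. The first inverts the population moment, and the second is the limit theorem for the linear term. We state them, deduce the theorems, and then prove them.

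\begin{lemma}[Inversion]\label{lem:inv}
For every $\theta\in\Theta$,
\begin{align}
\|m(x;\theta,\hat h)-M(\theta-\theta_0)\|&\le C\big(\|\theta-\theta_0\|^2+\cE^2\big),\label{eq:taylor}\\
\|\theta-\theta_0\|&\le C\big(\|m(x;\theta,\hat h)\|+\cE^2\big).\label{eq:inv}
\end{align}
\end{lemma}

\begin{lemma}[Linear Term]\label{lem:clt}
Let $|\phi|\le C$ and $v(u)=\Var(\phi(Z)\mid X=u)\ge c$, and define $\sigma_n$ by \eqref{eq:sigma}. Then \eqref{eq:order} holds. If $\tau^2=o(\sigma_n)$, then $\FF\phi/\sigma_n\to_d\cN(0,1)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rate}: Error Bounds}

Let $\Delta=\hat\theta-\theta_0$, and let $\Gamma$ be the average of $\diam(L)$ over the $B$ trees. Then $\sum_ia_i\|X_i-x\|\le\Gamma$ and $\E\Gamma=\kappa_s$. Equation \eqref{eq:est} reads $D(\hat\theta)+\sum_ia_i\,m(X_i;\hat\theta,\hat h)=0$. The weights sum to one and the signal is Lipschitz, so
\begin{equation}\label{eq:key}
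\|m(x;\hat\theta,\hat h)+D(\hat\theta)\|\le C\,\Gamma .
\end{equation}
Together with \eqref{eq:inv} and \eqref{eq:holder}, this gives
\begin{equation}\label{eq:master}
\|\Delta\|\le C(\Lambda+\Gamma+\cE^2).
\end{equation}
Lemmas~\ref{lem:avg} and~\ref{lem:holder} give $\|\Lambda+\Gamma\|_{L^q}\le\kappa_s+C\sqrt q\,\tau$, which proves the first claim. The second follows from Markov's inequality for $(\Lambda+\Gamma)^q$ with $q=\log(e/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Asymptotic Normality}

By the Lipschitz conditions, both $\cE$ and $\sup\|\psi(\cdot\,;\theta_0,\hat h)-V\|$ are at most $C\|\hat\nu-\nu_0(x)\|_*=O_P(\chi_n)$. This bound is below $1$ with positive probability, so the nonrandom function $V$ of $Z$ is bounded. Thus Lemma~\ref{lem:clt} applies to $\phi=-\beta^\top M^{-1}V$ and gives \eqref{eq:order}. Also, by \eqref{eq:F} given $\hat\nu$,
\[
D(\theta_0)=\FF V+O_P(\tau\chi_n).
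\]

Now assume \eqref{eq:cond}. Since $\sigma_n\le C\tau$, inequality \eqref{eq:master} gives $\Delta=O_P(\tau)$. By \eqref{eq:taylor}, \eqref{eq:key} and \eqref{eq:holder},
\[
\|M\Delta+D(\theta_0)\|\le C\big(\|\Delta\|^2+\cE^2+\Gamma+\Lambda\|\Delta\|^{1/2}\big)=O_P\big(\kappa_s+\tau^{3/2}+\chi_n^2\big).
\]
As $\tau\chi_n\le\tau^2+\chi_n^2$, the last two displays yield
\[
\langle\beta,\Delta\rangle=\FF\phi+O_P\big(\kappa_s+\tau^{3/2}+\chi_n^2\big)=\FF\phi+o_P(\sigma_n).
\]
Lemma~\ref{lem:clt} completes the proof. \qed

\subsection{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Expand $\E[\psi(Z;\theta,\xi)\mid X=x,W]$ to first order around $(\theta_0,h_0(x,W))$, set $\xi=\hat h(x,W)$, and average over $W$. The constant term vanishes by \eqref{eq:model}, and the term linear in $\hat h-h_0$ vanishes by orthogonality. The Hessian bound gives \eqref{eq:taylor}.

If $\|\theta-\theta_0\|$ is below a small constant, then \eqref{eq:inv} follows from \eqref{eq:taylor} and $\|M^{-1}\|\le C$ by absorbing the quadratic term. Otherwise, identifiability gives $c\le\|m(x;\theta,h_0)\|\le\|m(x;\theta,\hat h)\|+C\cE$. Then $\|m(x;\theta,\hat h)\|+\cE^2$ is bounded below, and \eqref{eq:inv} holds because $\Theta$ is bounded.
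\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
The bounds \eqref{eq:order} follow from Lemma~\ref{lem:kernel}, from $1/(2r)\le\sum_iw_i^2\le1$, and from $1/B\le\tau^2$.

Put $e_i=\phi(Z_i)-\E[\phi(Z_i)\mid X_i]$ and $T=\sum_iw_ie_i$. In the notation of Lemma~\ref{lem:avg}, $\FF\phi=\bar T$. If $j\in S^2$, the whole tree is determined by $(\omega,X_j,Z_{-j})$, and $e_j$ has mean zero given these variables. If $j\notin S^2$, then $w_j=0$. Hence, for a tree on $Z_1,\dots,Z_s$,
\[
\E[T\mid Z_1]=\E[w_1e_1\mid Z_1]=K(X_1)e_1/s,\qquad \E T^2=\E\sum_iw_i^2v(X_i).
\]
So the $U$-statistic $U$, whose kernel $f=\E_\omega T$ is symmetric and centered, has the H\'ajek projection
\[
\hat U=\frac1n\sum_{i=1}^nK(X_i)e_i,\qquad\text{and}\qquad\sigma_n^2=\E\hat U^2+\E T^2/B .
\]
The Hoeffding decomposition \citep[\S\S11.4, 12.3]{vdV} provides numbers $\zeta_j\ge0$ with
\begin{equation}\label{eq:anova}
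\E f^2=\sum_{j=1}^s\binom sj\zeta_j,\qquad \E U^2=\sum_{j=1}^s\binom sj^2\binom nj^{-1}\zeta_j ,
\end{equation}
where the terms $j\ge2$ of the second sum add up to $\E(U-\hat U)^2$. Since $\binom sj/\binom nj\le\tau^{2j}$, we get $\E(U-\hat U)^2\le C\tau^4=o(\sigma_n^2)$.

It remains to treat $\hat U+(\bar T-U)$. The first term is a sum of independent centered terms of size $O(s/n)$. Given the data, the second is a sum of independent centered terms of size $O(1/B)$. Its conditional variance is $(\E T^2+o_P(1))/B$, by Lemma~\ref{lem:avg} applied to $T^2$ and to $T$. After division by $\sigma_n$, all these terms are $O(\tau^2/\sigma_n)=o(1)$, and both variances are bounded because $B\sigma_n^2\ge c$. The usual second-order expansion of characteristic functions gives, for fixed $y\in\RR$,
\begin{align*}
\E\big[e^{\mathrm{i}y(\bar T-U)/\sigma_n}\mid Z_{1:n}\big]&=e^{-y^2\E T^2/(2B\sigma_n^2)}+o_P(1),\\
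\E e^{\mathrm{i}y\hat U/\sigma_n}&=e^{-y^2\E\hat U^2/(2\sigma_n^2)}+o(1).
\end{align*}
Multiply the first line by $e^{\mathrm{i}y\hat U/\sigma_n}$ and take expectations. By bounded convergence and the second line, the result tends to $e^{-y^2/2}$.
\end{proof}

\section{Proofs from Section~\ref{sec:forest}}\label{app:geom}

Both lemmas use one event. With probability $1-O(1/s)$,
\begin{equation}\label{eq:count}
\big|\sqrt{N(R)}-\sqrt{t\mu(R)}\big|\le C\sqrt{\log s}\qquad\text{for every box }R .
\end{equation}
For the at most $(s+1)^{2d}$ boxes with corners on the grid of mesh $1/s$, this is Bernstein's inequality with a union bound. Any other box lies between two grid boxes, the inner one possibly empty, whose values of $t\mu$ differ by $O(1)$. Call the event $\cG$. Since $N(L)<2r$, on $\cG$ the leaf has volume $|L|\le\gamma:=C\log s/s$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The upper bound holds because $0\le K\le s$ and $\E K(X)=1$. For any deterministic set $A$, symmetry and Cauchy--Schwarz give
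\[
\Pr(L\subseteq A)\le\E\sum_iw_i\one_A(X_i)=\E[K(X)\one_A(X)]\le\big(\mu(A)\,\E K(X)^2\big)^{1/2}.
\]
So it suffices to find $A$ with $\Pr(L\subseteq A)\ge1/2$ and $\mu(A)\le C\lambda_s/s$. Every box that contains $x$ and has volume at most $\gamma$ lies in the hyperbolic cross
\[
A=\Big\{u\in[0,1]^d:\prod_{j=1}^d|u_j-x_j|\le\gamma\Big\}.
\]
Thus $L\subseteq A$ on $\cG$. Integrating over each orthant around $x$ gives $|A|\le2^d\gamma\sum_{j=0}^{d-1}\log^j(1/\gamma)/j!\le C\log^d s/s$.

For $d=1$, take instead $A=[x-C_0/s,\,x+C_0/s]$. If $L\not\subseteq A$, then $L$ contains one half of $A$, so that half lies in $[0,1]$ and holds fewer than $2r$ points of $S^2$. Its count is binomial with mean at least $cC_0$. By Chebyshev's inequality, $\Pr(L\not\subseteq A)\le1/2$ for a large constant $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Note that $\alpha>1$. For $d=1$ we have $\kappa_s\le\gamma+O(1/s)$, which suffices. For $d\ge2$, let $R_0\supset R_1\supset\cdots$ be the nodes containing $x$, and put $k=\lfloor0.95\log s/\log(1/\rho)\rfloor$. By balance, $N(R_i)\ge t\rho^i\ge cs^{0.05}$ for $i\le k$, so the path has at least $k$ splits. On $\cG$, \eqref{eq:count} and balance give, uniformly in $i<k$,
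\[
\mu(R_{i+1})/\mu(R_i)\le1-\rho+o(1).
\]
By the bounds on the density, each of these splits removes a fixed fraction of the side it cuts. The node is therefore as small as we wish once every coordinate has been cut $m_0$ times, for a large constant $m_0$. By regularity, we can fix $m_0$ so that each later split, up to the $k$th, multiplies the side it cuts by at most $z=1-0.99\rho$.

Let $I$ be the first step by which every coordinate has been cut $m_0$ times, capped at $k$. Let $n_j(i,i')$ count the cuts of coordinate $j$ in steps $i+1,\dots,i'$. The random-split condition gives
\[
\E\big[z^{n_j(i,i')}\mid\text{first $i$ directions}\big]\le y^{i'-i},\qquad y=1-0.99\rho\pi/d .
\]
If $I=i$, then $n_j(0,i)\le m_0$ for some $j$. Markov's inequality gives $\Pr(I=i)\le dz^{-m_0}y^i$. On $\cG$, side $j$ of $L$ has length at most $z^{n_j(I,k)}$. Hence
\[
\kappa_s\le O(1/s)+d\sum_{i=0}^k\Pr(I=i)\,y^{k-i}=O(1/s+ky^k).
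\]
For $\rho\le0.2$ we have $\rho\ge0.89\log(1/(1-\rho))$, and $0.95\cdot0.99\cdot0.89>0.83$. Thus $y^k=O(s^{-0.83/(\alpha d)})$, while $k=O(\log s)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}: Counterexamples}\label{app:counter}

All three models use median trees, whose cells were analyzed by \citet{DS}. Parts (i) and (ii) exploit the variance reduction from random split directions, which \citet{Klusowski} quantified for centered forests. Part (iii) shows that the shrinkage exponent must in general depend on the density bounds, as it does in the upper bound of \citet{BPS}.

Take $x=(0,0)$, $s=2^{k+1}$, $t=2^k$ and $r=1$. At a node with $N\ge2$ points of $S^2$, choose a coordinate by a fair coin. Cut at its $(N/2+1)$th smallest value, and send that point to the upper child. Specification~\ref{spec} holds with $\rho=0.2$ and $\pi=1$. Then $1/(2\alpha d)>0.03$, so the first condition in \eqref{eq:printed} holds whenever $s\ge cn^{0.99}$. Given the cuts made so far, the points in the cell at the origin are i.i.d.\ from $\mu$ conditioned on that cell. Let $X^*$ be the single point in $L$. Superscripts denote coordinates.

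Let $Y$ be a uniform sign independent of $X$, and let $\Theta=[-3,3]$. Take $g(w;\nu)=\nu$, $\nu_0=0$ and $\hat\nu=\chi_n$. In each model below, $\theta_0=0$, $M=1$ and $v=1$ for $\beta=1$.

\paragraph{Parts (i) and (ii).}
Let $X$ be uniform. Let $\psi=\theta-Y-\xi^2$ for $|\xi|\le1$, extended in $\xi$ with bounded derivatives. This score is orthogonal, and $\hat\theta=\FF Y+\chi_n^2$.

A cut of a node with $N$ points multiplies a side by an independent $\mathrm{Beta}(N/2+1,N/2)$ variable $\zeta$. We have $\E[2\zeta]=1+1/(N+1)$ and $\E[(2\zeta)^{-1}]=1$. Let $J\sim\mathrm{Bin}(k,1/2)$ count the cuts of the first coordinate, and let $\ell$ be the first side of $L$. Then $2^J\ell$ and its reciprocal have bounded means. Also $X^{*(1)}/\ell$ is uniform on $[0,1]$. Hence $J+\log_2X^{*(1)}=O_P(1)$.

Let $\delta_s$ be the probability that two trees, grown on the same subsample with independent seeds, select the same point. With $J,J'$ their independent counts, for every $u>0$,
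\[
\delta_s\le\Pr(|J-J'|\le2u)+2\Pr\big(|J+\log_2X^{*(1)}|>u\big).
\]
Letting $k\to\infty$ and then $u\to\infty$ shows that $\delta_s\to0$. For $f=\E_\omega\sum_iw_iY_i$ we have $\E f^2=\E\sum_i(\E_\omega w_i)^2=\delta_s\ge1/s$. By \eqref{eq:anova} and $B=n$,
\[
\E(\FF Y)^2\le\tau^2\delta_s+1/B\le2\tau^2\delta_s .
\]
For (i), take $s\asymp n^{0.99}$ and $\chi_n^2=\tau\delta_s^{1/4}=o(\tau)$. Chebyshev's inequality gives $\Pr(\hat\theta\le0)\le2\delta_s^{1/2}\to0$. For (ii), take $\chi_n=0$ and $n=\lceil s\min(\log s,1/\delta_s)\rceil$. Then $s=o(n)$ and $\delta_s=O(\tau^2)$, so $\hat\theta=O_P(\tau^2)$. This is negligible against $\tau$ times any power of $\log(n/s)$.

\paragraph{Part (iii).}
Let $\psi=\theta-Y-X^{(1)}$ and $s\asymp n^{0.99}$, so that $\tau\asymp s^{-1/198}$. Lemma~\ref{lem:avg} gives $\hat\theta=\E X^{*(1)}+O_P(\tau)$. It is therefore enough to find a density with $\E X^{*(1)}\ge s^{-2\eta}/2$, where $\eta=10^{-3}$.

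Put $a=2/\eta$ and $G=\{u:u_2\le u_1^a\}$. Choose an integer $j$, and then a constant $H$, such that $2^{-j}+2^j(a+1)/H\le1-2^{-\eta}$. Let the density be proportional to $1+H\one_G$.

Call a cell at the origin \emph{flat} if its sides satisfy $\ell_2\le\ell_1^a$. The root is flat. The set $G$ covers at least a fraction $1/(a+1)$ of the area of a flat cell. So each point of such a cell misses $G$ with probability at most $(a+1)/H$. Start from a flat cell with $N$ points. By Markov's inequality, with probability at least $2^{-\eta}$, fewer than $2^{-j}N$ of them miss $G$ and one of the next $j$ coins selects the second coordinate. (We keep tossing coins after the leaf is reached.) On this event there are two cases.
\begin{itemize}[itemsep=0pt]
\item The leaf is reached before a cut of the second coordinate. Then $N\le2^j$, so no point misses $G$, and $X^*\in G$.
\item Otherwise, the first such cut discards at least $2^{-j}N$ points, among them some $u\in G$. The new sides satisfy $\ell_2\le u_2\le u_1^a\le\ell_1^a$, so the new cell is flat.
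\end{itemize}
Thus, from any flat cell, with probability at least $2^{-\eta}$ either $X^*\in G$ or a later cell is flat. Reaching a flat cell depends only on the cuts, so the argument restarts there. Induction on the remaining depth gives $\Pr(X^*\in G)\ge2^{-\eta(k+1)}=s^{-\eta}$.

The probability that some point of $S^2$ lies in $G$ and has first coordinate below $s^{-\eta}$ is $O(s^{1-\eta(a+1)})=O(1/s)$. Hence $\E X^{*(1)}\ge s^{-\eta}\big(s^{-\eta}-O(1/s)\big)$, as required. Since $\kappa_s\ge\E X^{*(1)}$, Lemma~\ref{lem:shrink} shows that the origin is not regular. \qed

\end{document}
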